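\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{A short proof of the sharp consensus conditions for a growing population with i.i.d.\ incoming opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of Markou's conditions for mean square consensus in a symmetric opinion model with a growing population. The interaction weight lies between two positive constants, and agents arrive at prescribed times with i.i.d.\ opinions of finite, positive variance. The proof rests on one energy identity, in which each arrival contributes a term that is independent of the state of the system. It also shows that consensus occurs exactly when the population satisfies $N(t)/N(t-1)\to1$. For $N(t)=\lfloor e^{t^\alpha}\rfloor$ we recover the threshold $\alpha<1$, and show that below it the mean square error has the exact order $t^{\alpha-1}$.
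\end{abstract}

\section{Introduction}

In an opinion model each agent moves towards a weighted average of the opinions of the others; see \cite{HK} and the reviews \cite{CFL,MT}. For a fixed population with symmetric, uniformly positive weights, a standard energy estimate gives exponentially fast consensus \cite{MT}. When the population grows, this contraction has to compete with the disagreement brought in by newcomers. Markou \cite{Mar1} studied this competition for i.i.d.\ incoming opinions. He gave one condition on the arrival times that ensures consensus and another that rules it out. Earlier, Hendrickx and Martin \cite{HM} had treated growing populations under random pairwise gossip. A model with a continuum of agents and deterministic incoming opinions appears in \cite{Mar2}.

Our aim is a simpler proof of the two theorems of \cite{Mar1}. The argument there follows the empirical variance, whose center and normalization both change at every arrival, and most of the work goes into estimating its jumps from both sides. We follow instead the sum of the squared distances to the fixed mean $m$ of the incoming opinions. A newcomer with opinion $X$ adds exactly $|X-m|^2$ to this sum, so there is no jump to estimate. One identity, valid for every realization, then gives both the upper and the lower bound. We need no recursion for the moments, no differentiation under the expectation, and no asymptotics of Dawson integrals.

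The ingredients have precedents. In the gossip model, Hendrickx and Martin use moments about the incoming mean, and obtain a recursion for the population size times the expected variance in which each arrival adds a constant \cite[Lemmas 2 and 7]{HM}. Measuring a forcing term by its mass on unit time intervals is a classical device of stability theory \cite{SY}. The upper bound in Theorem \ref{thm:rate} has a counterpart for the continuum model in \cite[Theorem 3]{Mar2}. The proofs below do not rely on any of these results.

\section{Preliminaries and Main results}

Fix an integer $N_0\ge1$ and deterministic times $0=t_0<t_1<t_2<\cdots$ tending to infinity. One agent arrives at each $t_k$ with $k\ge1$, so the size of the population is
\begin{equation}\label{eq:N}
N(t):=N_0+\#\{k\ge1:\ t_k\le t\}.
\end{equation}
We use this formula for all real $t$; thus $N(t)=N_0$ for $t\le0$. Let $\psi$ be a Lipschitz function on $[0,\infty)$ with $0<\psi_*\le\psi\le\psi_M$. Each opinion $x_i(t)\in\mathbb{R}^d$ is continuous from the time its agent enters, and between arrivals
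\begin{equation}\label{eq:model}
\dot x_i=\frac1{N(t)}\sum_{j=1}^{N(t)}\psi(|x_j-x_i|)(x_j-x_i),\qquad 1\le i\le N(t).
\end{equation}
The data are
\begin{equation}\label{eq:data}
x_j(0)=x_j^0\quad(1\le j\le N_0),\qquad x_{N_0+k}(t_k)=X_k\quad(k\ge1).
\end{equation}
Here the $x_j^0$ are deterministic, and the $X_k$ are i.i.d.\ with $\mathbb{E}X_k=m$ and $\mathbb{E}|X_k-m|^2=\sigma^2\in(0,\infty)$. The vector field in \eqref{eq:model} is locally Lipschitz and grows at most linearly. Hence there is a unique global solution, and it depends continuously, so measurably, on the data.

\begin{definition}[\cite{Mar1}]
\textbf{Mean variance} convergence to $m$ means that
\begin{equation*}
W(t):=\mathbb{E}\Bigg(\frac1{N(t)}\sum_{j=1}^{N(t)}|x_j(t)-m|^2\Bigg)\xrightarrow{t\to\infty}0 .
\end{equation*}
\end{definition}

The first sentence of the following theorem is \cite[Theorem 1]{Mar1}. The second is a by-product of our proof.

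\begin{theorem}\label{thm:main}
Under the above assumptions, the solution of \eqref{eq:model}--\eqref{eq:data} converges to $m$ in the mean variance sense if
\begin{equation}\label{C1}
\lim_{n\to\infty}\sum_{k=1}^n\frac1k e^{-\psi_*(t_n-t_k)}=0,\tag{C1}
\end{equation}
and does not if
\begin{equation}\label{C2}
\limsup_{n\to\infty}\sum_{k=1}^n\frac1k e^{-\psi_M(t_n-t_k)}>0.\tag{C2}
\end{equation}
In fact, mean variance convergence, \eqref{C1}, and the negation of \eqref{C2} are each equivalent to
\begin{equation}\label{C0}
\frac{N(t)}{N(t-1)}\xrightarrow{t\to\infty}1.\tag{C0}
\end{equation}
\end{theorem}

The next result contains \cite[Theorem 2]{Mar1}, which gives the same threshold and the rate $O(t^{-\beta})$ for every $\beta<1-\alpha$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:main}, let $N(t)=\lfloor e^{t^\alpha}\rfloor$ for $t\ge0$, where $\alpha>0$. Mean variance convergence holds if and only if $\alpha<1$. In that case there is a constant $C$ such that $W(t)\le Ct^{\alpha-1}$ for all $t\ge1$, and
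\begin{equation}\label{eq:rate}
\frac{\alpha\sigma^2}{2\psi_M}\le\liminf_{t\to\infty}t^{1-\alpha}W(t)\le\limsup_{t\to\infty}t^{1-\alpha}W(t)\le\frac{\alpha\sigma^2}{2\psi_*}.
\end{equation}
\end{theorem}

\section{Energy estimate}

For $\lambda>0$ we count the newcomers, discounting each according to its age:
\begin{equation*}
G_\lambda(t):=\sum_{0<t_k\le t}e^{-\lambda(t-t_k)}.
\end{equation*}
The following estimate is all that we need from the dynamics.

\begin{proposition}\label{prop}
Let $K:=\max\{\sigma^2,\ \sum_{j=1}^{N_0}|x_j^0-m|^2\}$. For every $t\ge0$,
\begin{equation}\label{eq:key}
\sigma^2G_{2\psi_M}(t)\le N(t)W(t)\le K+\sigma^2G_{2\psi_*}(t).
\end{equation}
\end{proposition}

\begin{proof}
Translating all opinions, we may take $m=0$. Put
\begin{equation*}
Q(t):=\sum_{j=1}^{N(t)}|x_j(t)|^2,\qquad R(t):=\frac1{N(t)}\Bigg|\sum_{j=1}^{N(t)}x_j(t)\Bigg|^2,
\end{equation*}
so that $NW=\mathbb{E}Q$. Between arrivals, exchanging $i$ and $j$ in the double sums gives
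\begin{equation*}
\sum_i\dot x_i=0,\qquad \dot Q=2\sum_i x_i\cdot\dot x_i=-\frac1N\sum_{i,j}\psi(|x_i-x_j|)\,|x_i-x_j|^2 .
\end{equation*}
By the first identity, the sum of the opinions on $[t_k,t_{k+1})$ is $\sum_jx_j^0+X_1+\dots+X_k$. The $X_i$ are independent and centered, so on this interval
\begin{equation}\label{eq:R}
\mathbb{E}R=\frac{|\sum_jx_j^0|^2+k\sigma^2}{N_0+k}\le\frac{N_0Q(0)+k\sigma^2}{N_0+k}\le K .
\end{equation}
Since $\frac1N\sum_{i,j}|x_i-x_j|^2=2(Q-R)\le 2Q$, the second identity yields
\begin{equation}\label{eq:diss}
\dot Q+2\psi_MQ\ge0,\qquad \dot Q+2\psi_*Q\le2\psi_*R .
\end{equation}
At $t_k$ the function $Q$ jumps by $|X_k|^2$. For every realization and every $\lambda>0$, the fundamental theorem of calculus applied to the piecewise $C^1$ function $e^{\lambda s}Q(s)$ therefore gives
\begin{equation*}
Q(t)=e^{-\lambda t}Q(0)+\sum_{0<t_k\le t}e^{-\lambda(t-t_k)}|X_k|^2+\int_0^te^{-\lambda(t-s)}\big(\dot Q(s)+\lambda Q(s)\big)\,ds .
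\end{equation*}
The middle term has expectation $\sigma^2G_\lambda(t)$. For $\lambda=2\psi_M$ the other two terms are nonnegative by \eqref{eq:diss}, which proves the lower bound. For $\lambda=2\psi_*$ we bound $\dot Q+\lambda Q$ by $\lambda R$ and then take expectations. By Tonelli's theorem and \eqref{eq:R}, the other two terms contribute at most $Ke^{-\lambda t}+K\int_0^t\lambda e^{-\lambda(t-s)}\,ds=K$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H_\lambda(t):=\sum_{0<t_k\le t}\frac1ke^{-\lambda(t-t_k)}$. This function is nonincreasing on each $[t_n,t_{n+1})$. So \eqref{C1} says that $H_{\psi_*}(t)\to0$ as $t\to\infty$, and \eqref{C2} says that $H_{\psi_M}(t)\not\to0$. We have
\begin{equation}\label{eq:chain}
H_\lambda(t)\ \ge\ \frac{G_\lambda(t)}{N(t)}\ \ge\ e^{-\lambda}\Big(1-\frac{N(t-1)}{N(t)}\Big)\ \ge\ 0 .
\end{equation}
The first inequality holds because $k\le N(t)$ whenever $t_k\le t$, and the second by keeping only the arrivals in $(t-1,t]$.

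By \eqref{eq:key}, \eqref{eq:chain} and $H_{2\psi_*}\le H_{\psi_*}$, we have $W\le K/N+\sigma^2H_{\psi_*}$. Hence \eqref{C1} implies convergence. Convergence implies $G_{2\psi_M}/N\to0$ by \eqref{eq:key}, and so \eqref{C0} by \eqref{eq:chain}. The negation of \eqref{C2} also implies \eqref{C0} by \eqref{eq:chain}.

It remains to show that \eqref{C0} implies $H_\lambda(t)\to0$ for every $\lambda>0$, since this gives both \eqref{C1} and the negation of \eqref{C2}. Let $\rho(s):=N(s)/N(s-1)-1$. This function vanishes for $s\le0$, is locally bounded, and tends to $0$ by \eqref{C0}; thus it is bounded on $\mathbb{R}$. The interval $(s-1,s]$ contains $N(s-1)\rho(s)$ arrival times, and the index $k$ of each satisfies $N(s-1)\le N_0+k-1\le N_0k$. The sum of $1/k$ over these arrivals is therefore at most $N_0\rho(s)$. Taking $s=t,t-1,t-2,\dots$, we obtain
\begin{equation*}
H_\lambda(t)\le N_0\sum_{j=0}^\infty e^{-\lambda j}\rho(t-j)\xrightarrow{t\to\infty}0
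\end{equation*}
by dominated convergence.
\end{proof}

\begin{remark}
The proof shows that the property $H_\lambda\to0$ does not depend on $\lambda>0$. This also settles a small point in \cite{Mar1}. The argument there for \eqref{C2} uses $y'\ge-\psi_My$ for the expected empirical variance $y$ between arrivals. The constant should be $2\psi_M$, since $y'=-2\psi_My$ when $\psi\equiv\psi_M$. As $\lambda$ is immaterial, the statement is correct as printed.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $s_+=\max\{s,0\}$ and $F(s):=\exp(s_+^\alpha)$. Then $N_0=1$ and $N=\lfloor F\rfloor$ on all of $\mathbb{R}$. As $t\to\infty$,
\begin{equation*}
\frac{N(t)}{N(t-1)}\sim e^{t^\alpha-(t-1)^\alpha},\qquad t^\alpha-(t-1)^\alpha\sim\alpha t^{\alpha-1}.
\end{equation*}
So \eqref{C0} holds exactly when $\alpha<1$, and Theorem \ref{thm:main} gives the first assertion.

\textbf{Convergence rate}: Let $\alpha<1$. Summing $e^{-\lambda(t-t_k)}=\int_{t-t_k}^\infty\lambda e^{-\lambda h}\,dh$ over the arrivals up to time $t$ gives
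\begin{equation*}
G_\lambda(t)=\int_0^\infty\lambda e^{-\lambda h}\big(N(t)-N(t-h)\big)\,dh .
\end{equation*}
Replacing $N$ by $F$ changes this integral by at most $1$. Hence, with $\delta_t(h):=t^\alpha-(t-h)_+^\alpha$,
\begin{equation*}
t^{1-\alpha}\,\frac{G_\lambda(t)}{F(t)}=\int_0^\infty\lambda e^{-\lambda h}\,t^{1-\alpha}\big(1-e^{-\delta_t(h)}\big)\,dh+o(1).
\end{equation*}
For fixed $h>0$ we have $\delta_t(h)\sim\alpha ht^{\alpha-1}\to0$, so $t^{1-\alpha}(1-e^{-\delta_t(h)})\to\alpha h$. The inequality $u_+^\alpha\ge u$ for $u\le1$, applied to $u=1-h/t$, gives $\delta_t(h)\le ht^{\alpha-1}$. Thus $0\le t^{1-\alpha}(1-e^{-\delta_t(h)})\le h$. By dominated convergence and $N\sim F$,
\begin{equation*}
t^{1-\alpha}\,\frac{G_\lambda(t)}{N(t)}\xrightarrow{t\to\infty}\int_0^\infty\lambda e^{-\lambda h}\alpha h\,dh=\frac\alpha\lambda .
\end{equation*}
Since $t^{1-\alpha}K/N(t)\to0$, inserting this limit in \eqref{eq:key} proves \eqref{eq:rate}. Finally, \eqref{eq:key} and $G_\lambda\le N$ give $W\le K+\sigma^2$ at all times. Together with \eqref{eq:rate}, this shows that $t^{1-\alpha}W(t)$ is bounded on $[1,\infty)$.
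\end{proof}

\end{document}
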